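\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\agentset}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rext}{R^{\rm ext}}
\newcommand{\Rswap}{R^{\rm swap}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Limits of Rule Enforcing\\ Against Learning Offenders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limits of Rule Enforcing Against Learning Offenders}
\institute{}
\maketitle

\begin{abstract}
An authority that can prosecute only $k$ offenders can make many more of them pay, by announcing the order in which non-payers will be prosecuted. This is known for perfectly rational offenders. We determine the revenue that the best mechanism can guarantee when each offender is only known to have regret at most $\eps$, with the legal penalty as the unit of money. We optimize over all mechanisms with non-refundable payments, allowing discounted fines and arbitrarily large populations.

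Consider one round of payments by offenders who never forget to act. Against external regret, a public ordering is exactly optimal, and the optimum is $(1+o(1))\,k\ln(1/\eps)$ as $\eps\to0$. Against swap regret, the optimum is $(\frac12+o(1))\,k\ln^2(1/\eps)$. It is attained by sorting offenders by partial donations and prosecuting them with harmonic probabilities. If offenders forget with probability $p\le1/2$, the optimum against external regret is $(1+o(1))\,k(1-p)(1-\eps^p)/p$. If each offender has $T$ rounds to pay, it is at most $T(1+\ln(1/\eps))$ per available prosecution, which is asymptotically tight for fixed $T$ and $p=0$.
\end{abstract}

\section{Introduction}
\label{sec: intro}

We study how far a small enforcement capacity can be stretched in a large population. A city with a hundred thousand unpaid traffic tickets can take only a few of the offenders to court. If it picks them at random, each offender is nearly safe, and nobody has a reason to pay.

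Sychrovsk\'y, Desai and Loebl~\cite{SDL} propose to process the offenders in a public order. Those at the front pay, which exposes those behind them, and payment spreads through the queue. They call the resulting growth of revenue the {\em avalanche effect}. They also let offenders improve their position by donating part of the fine, and they ask how the authority should divide its capacity over time and between groups.

Their analysis concerns exact equilibria. However, real offenders learn from experience, and so do the agents in their experiments. The standard guarantee for a learner is small {\em regret}: in hindsight, no simple change of behaviour would have saved him more than $\eps$ per period. Small errors matter in a queue, because each offender relies on all those in front of him. In this paper, we ask how much of the avalanche survives, and whether some other mechanism would do better than ordering.

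\subsection{Main Contribution}
\label{ssec: contribution}

We compare all mechanisms in which payments are non-refundable and at most $k$ offenders are prosecuted. A mechanism may use messages, lotteries, personal discounts and any number of offenders. We judge it by its lowest revenue over all play with regret at most $\eps$. Let the legal penalty be $1$, let $p$ be the probability that an offender forgets to act, and write $L=\ln(1/\eps)$. All asymptotics are for $\eps\to0$, and the first three results concern one round of payments.

\begin{enumerate}
\item {\em Ordering is optimal.} For $p=0$ and external regret, every mechanism is matched by a public list with personal fines. This holds exactly, for every $\eps$ and every population (Theorem~\ref{thm: list}).
\item {\em The avalanche stops at a logarithm.} Against external regret, no mechanism guarantees more than $k(1-p)(1-\eps^p)/p$, which is $kL$ at $p=0$. This is asymptotically attained, uniformly in $p\le1/2$ (Theorem~\ref{thm: avalanche}).
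\item {\em Donations square the logarithm.} For $p=0$ and swap regret, the optimum is $(\frac12+o(1))kL^2$. The upper bound holds for every $p$ (Theorem~\ref{thm: swap}).
\item {\em Time helps linearly.} If each offender has $T$ rounds to pay, with arbitrary feedback, the guarantee against external regret is at most $T(1+L)$ per available prosecution. This covers the full Queue game of~\cite{SDL}, and is asymptotically tight for $p=0$ and fixed $T$ (Theorem~\ref{thm: division}).
\end{enumerate}

These are worst-case statements, but standard algorithms also meet a logarithmic barrier. Suppose the offenders use fictitious play or multiplicative weights with a fixed rate, and have full feedback. Then even an adaptive authority can raise its revenue per period by at most $k(1+\ln t)$ in $t$ periods (Theorem~\ref{thm: ftrl}).

\subsection{Related Work}
\label{ssec: related work}

The advantage of concentrating enforcement is studied in~\cite{LS,KK,EPT}, and ranking agents to remove bad equilibria is the divide-and-conquer principle of~\cite{Segal,Winter}. Besides~\cite{SDL}, the closest work is by Chassang, Del Carpio and Kapon~\cite{CDK,KDC}. They show that prioritized enforcement makes high collection the unique rationalizable outcome, and they test it in the laboratory and in the field. Our construction for several rounds follows their scheme of threatening offenders in successive batches. To our knowledge, the optimal guarantee under a regret bound has not been determined before.

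Wu, Xu and Yao~\cite{WXY} give a two-player dominance-solvable game whose approximate correlated equilibria complete only logarithmically many steps of elimination, and in which dual averaging is exponentially slow. The underlying geometric amplification of rare events goes back to~\cite{Rubinstein,KM}. Our Proposition~\ref{prop: exact} is an instance of this phenomenon. Our main theorems concern all mechanisms at once, and give the sharp constants. Games with a unique exact coarse correlated equilibrium are characterized in~\cite{SW}, and the revenue of given auction formats under correlated play is studied in~\cite{FLN,IS}. Learners can be steered by rewards that make the desired action dominant~\cite{MT,Steering}, but our authority has no such rewards.

We use the dual of the correlated equilibrium program, whose multipliers define random deviations~\cite{HS,NM,Myerson}. The idea of iterating these deviations as a Markov chain to analyse an arbitrary mechanism is taken from the dual reductions of Brooks and Du~\cite{BD}. What we add are the correlated stopping rules that turn a capacity constraint into sharp bounds, and the mechanisms that match them.

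\section{Problem Definition}
\label{sec: problem definition}

Informally, each agent chooses how much to pay, and the authority then selects at most $k$ agents for the legal process. We scale the currency so that the cost of this process is $Q=1$. The fine is a fixed number $F\in(0,1)$, and $k$ is a positive integer. Throughout, $\eps\in(0,1)$, $L=\ln(1/\eps)$, $H_m=\sum_{r=1}^m1/r$, $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$.

\subsection{Mechanisms: One Round of Payments}

\begin{definition}[Mechanism]
A {\em mechanism} of capacity $k$ consists of a finite set $\agentset$ of agents and, for each $i\in\agentset$,
\begin{enumerate}
\item a finite set $A_i$ of actions, containing the action $0$ of ignoring the authority,
\item a payment $b_i:A_i\to[0,F]$ with $b_i(0)=0$,
\item a probability of prosecution $q_i:\prod_jA_j\to[0,1]$,
\end{enumerate}
such that $\sum_iq_i(a)\le k$ for every action profile $a$.
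\end{definition}

The payment of an agent depends only on his own action. This is what we mean by {\em non-refundable}. The prosecution rule is otherwise arbitrary. The mechanisms we construct never prosecute an agent who pays all that is asked of him.

As in~\cite{SDL}, there is a {\em probability of ignorance} $p\in[0,1)$. After the agents choose $a$, each agent is independently ignorant w.p.\ $p$, in which case his action is replaced by $0$. Let $\tilde a$ be the resulting profile. The {\em cost} of agent $i$ and the {\em revenue} are
\begin{equation*}
c_i(a)=\E\big[b_i(\tilde a_i)+q_i(\tilde a)\big],
\qquad
B(a)=\E\sum_ib_i(\tilde a_i).
\end{equation*}
We count only voluntary payments. Counting penalties would add at most $k$.

\begin{definition}[List]
A {\em list} is given by an order of $\agentset$ and by personal fines $\beta_i\in[0,F]$. Agent $i$ either plays $0$ or pays $\beta_i$. The first $k$ agents who play $0$ are prosecuted, or all of them if there are fewer. The list is {\em plain} if $\beta_i=F$ for all $i$.
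\end{definition}

The plain list is the game $1$-Fines of~\cite{SDL}.

\subsection{Guarantees: Revenue from Learning Agents}

\begin{definition}[$\eps$-Equilibria]
A distribution of profiles $a$ is an {\em $\eps$-correlated equilibrium} ($\eps$-CE) if
\begin{equation}
\label{eq: regret}
\E\big[c_i(a)-c_i(\varphi(a_i),a_{-i})\big]\le\eps
\end{equation}
for every agent $i$ and every map $\varphi:A_i\to A_i$. It is an {\em $\eps$-coarse correlated equilibrium} ($\eps$-CCE) if (\ref{eq: regret}) holds for all constant maps $\varphi$.
\end{definition}

We call the difference in (\ref{eq: regret}) the {\em gain} of the deviation $\varphi$. In repeated play, the empirical distribution of profiles is an $\eps$-CCE exactly when all agents have average external regret at most $\eps$. The same relation holds between $\eps$-CE and swap regret~\cite{BM}.

\begin{definition}[Guarantee]
The {\em external guarantee} of a mechanism is the minimum of $\E[B(a)]$ over its $\eps$-CE{\rm s} in the coarse sense, that is, over all $\eps$-CCE. Its {\em swap guarantee} is the minimum over all $\eps$-CE. Their suprema over all mechanisms of capacity $k$, with any number of agents, are $\Rext_k(\eps,p)$ and $\Rswap_k(\eps,p)$.
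\end{definition}

\subsection{Avalanche Effect}

In~\cite{SDL}, the avalanche effect means that revenue grows as $p\to0^+$, or as the population grows. We measure the largest possible such effect by $\Rext_k(\eps,p)$. The answer will be given by the function
\begin{equation}
\label{eq: phi}
\Phi(\eps,p)=(1-p)\int_0^Le^{-pt}\,{\rm d}t=
\begin{cases}
(1-p)(1-\eps^p)/p & {\rm if}\ p>0,\\
L & {\rm if}\ p=0.
\end{cases}
\end{equation}

\subsection{Division Problem}

The Division problem of~\cite{SDL} asks what the authority gains by splitting the offenders into groups, or by splitting the time available for payment into $T$ rounds. For the second question we need a more general model.

\begin{definition}[$T$-round mechanism]
There are $w$ rounds with integer capacities $k_1,\dots,k_w\ge0$. Each of finitely many agents is present during a fixed window of at most $T$ consecutive rounds, unless he is removed earlier. Round $t$ has three phases.
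\begin{enumerate}
\item Each present agent receives a private message from a finite set. The messages may be random and may depend on the whole past.
\item Each present agent chooses an action from a finite set, which may depend on his message and contains the free action $0$. Ignorance applies independently. He pays a non-negative amount determined by his resulting action.
\item The authority prosecutes and removes at most $k_t$ present agents. It may also release others.
\end{enumerate}
\end{definition}

A pure strategy maps an agent's own history to actions. Costs and revenue are summed over the rounds, and equilibria refer to the resulting normal form. The Queue game of~\cite{SDL}, with its arrivals and donations, is a $T$-round mechanism with $k_t=k$.

\section{Analytic Solution}
\label{sec: analytic}

We begin with two tools. Give each agent a weight $\lambda_i\ge0$ and a distribution $\sigma_i$ over deviations, and let
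\begin{equation}
\label{eq: lagrangian}
\Lambda(a)=B(a)+\sum_i\lambda_i\Big(c_i(a)-\E_{\varphi\sim\sigma_i}\big[c_i(\varphi(a_i),a_{-i})\big]-\eps\Big).
\end{equation}
For the external guarantee the deviations are constant, so $\sigma_i$ is a mixed strategy. For the swap guarantee they are arbitrary maps.

\begin{lemma}
\label{lem: duality}
In both cases, the guarantee equals $\max_{\lambda,\sigma}\min_a\Lambda(a)$.
\end{lemma}
\begin{proof}
The guarantee is the value of a bounded linear program, which is feasible because a Nash equilibrium exists. Apply strong duality, and write the multiplier of the constraint (\ref{eq: regret}) as $\lambda_i\sigma_i(\varphi)$.
\qed
\end{proof}

To bound a guarantee from above, it thus suffices to find, for each $(\lambda,\sigma)$, a random profile with small $\E[\Lambda]$. This profile need not be an equilibrium.

Second, suppose several mechanisms are run side by side on disjoint populations. The marginals of an $\eps$-CCE or $\eps$-CE are equilibria of the same kind, so the total guarantee is at least the sum of the individual ones. Hence our asymptotic lower bounds need to be proved only for $k=1$.

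\subsection{Active Participants}

We first let $p=0$, where the optimal mechanism can be found exactly.

\begin{theorem}[Optimality of ordering]
\label{thm: list}
Let $p=0$. For every mechanism and every $\eps$, there is a list with the same agents and capacity whose external guarantee is at least as large. If all payments of the mechanism lie in $\{0,F\}$, the plain list has this property.
\end{theorem}
\begin{proof}
Let $G$ be the guarantee of the mechanism, and let $(\lambda,\sigma)$ attain the maximum in Lemma~\ref{lem: duality}. Let $\beta_i$ be the expected payment under $\sigma_i$, and order the agents by decreasing $\lambda_i$.

Fix $D\subseteq\agentset$, and let $D_k$ consist of its first $\min(k,|D|)$ members. Let the agents in $D$ play $0$, and let the others play $\sigma_i$ independently. An agent outside $D$ has expected gain zero. An agent $i\in D$ has expected gain at most $\E[q_i]-\beta_i$. Since $q_i\le1$ and $\sum_iq_i\le k$,
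\begin{equation}
\label{eq: list}
G\le\E[\Lambda]\le\sum_{i\notin D}\beta_i+\sum_{i\in D_k}\lambda_i-\sum_{i\in D}\lambda_i\beta_i-\eps\sum_i\lambda_i .
\end{equation}
Now take the list with this order and fines $\beta_i$, with weights $\lambda_i$ and the deviation ``pay''. The right-hand side of (\ref{eq: list}) is its function $\Lambda$ at the profile where exactly $D$ plays $0$. As $D$ was arbitrary, Lemma~\ref{lem: duality} shows that the list guarantees at least $G$.

If all payments lie in $\{0,F\}$, write $\sigma_i=x_i\sigma_i'+(1-x_i)\sigma_i''$, where $\sigma_i'$ pays $F$ and $\sigma_i''$ pays nothing. For $x_i=1$, let $\sigma_i''$ be the action $0$. Let $i\in D$ play $\sigma_i''$ in place of $0$. His expected gain is at most $x_i(\E[q_i]-F)$. Every other agent pays at most $F$, and $-\eps\lambda_i\le-\eps\lambda_ix_i$. So (\ref{eq: list}) holds with fines $F$, weights $\lambda_ix_i$ and the order given by these weights.
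\qed
\end{proof}

\begin{proposition}
\label{prop: exact}
Let $p=0$. Both guarantees of the plain list with $Jk$ agents equal
\begin{equation*}
kF\sum_{j=1}^J(1-z_j)^+,
\qquad{\rm where}\quad
z_j=\frac{\eps}{F}\big((1-F)^{-j}-1\big).
\end{equation*}
\end{proposition}
\begin{proof}
We have $z_0=0$ and $z_j-z_{j-1}=Fz_j+\eps$, so $z_j=F\sum_{l\le j}z_l+j\eps$. Split the list into consecutive blocks of $k$ agents.

In an $\eps$-CCE, let $ky_j$ be the expected number of non-payers in block $j$. The number of prosecutions in the first $j$ blocks is at least the number of non-payers in block $j$. Summing (\ref{eq: regret}) for the deviation ``pay'' over these blocks gives $y_j\le F\sum_{l\le j}y_l+j\eps$. By induction, $y_j\le\bar z_j:=\min(1,z_j)$.

Conversely, draw $u$ uniformly from $(0,1)$ and let block $j$ play $0$ exactly when $u\le z_j$. By paying whenever he is told not to, its member gains $\bar z_j-\bar z_{j-1}-F\bar z_j\le\eps$. When he is told to pay, so is everyone in front of him, and not paying would cost him $1>F$. This is therefore an $\eps$-CE with $y_j=\bar z_j$.
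\qed
\end{proof}

For example, take $k=2$ and $F=2/3$, as in the experiments of~\cite{SDL}, and let $p=0$. In exact equilibrium everyone pays. With $\eps=10^{-3}$, the guarantee corresponds to fewer than nine payers, however large the population. By Theorem~\ref{thm: list}, no one-round mechanism with an indivisible fine has a better external guarantee.

\subsection{Ignorant Participants}

With $p>0$, some capacity is spent on agents who wanted to pay. The next theorem accounts for this loss and for regret together.

\begin{theorem}[Size of the avalanche]
\label{thm: avalanche}
For all $k$, $\eps$ and $p$,
\begin{equation*}
\Rext_k(\eps,p)\le k\,\Phi(\eps,p).
\end{equation*}
Moreover, $\Rext_k(\eps,p)\ge(1-o(1))\,k\,\Phi(\eps,p)$ as $\eps\to0$, uniformly in $k$ and $p\in[0,\frac12]$.
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix~\ref{app: lower}. For the upper bound, fix a mechanism and $(\lambda,\sigma)$, and let $\beta_i=\E_{x\sim\sigma_i}[b_i(x)]$. Draw $u$ uniformly from $(0,1)$ and put $s=u^{p-1}$. Given $u$, the agents act independently. Agent $i$ plays $0$ with probability
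\begin{equation*}
z_i=
\begin{cases}
1 & {\rm if}\ \lambda_i\le s,\\
ps/\lambda_i & {\rm otherwise},
\end{cases}
\end{equation*}
and plays $\sigma_i$ with the remaining probability.

If $\lambda_i\le1$, then $\E[z_i]=1$. Otherwise define $v$ by $v^{p-1}=\lambda_i$, and note that $\E[z_i]=v+(1-v^p)/\lambda_i=1/\lambda_i$. In both cases,
\begin{equation}
\label{eq: cancel}
1-\E[z_i]\le\lambda_i\E[z_i].
\end{equation}

Let $r_i=\E[q_i(0,\tilde a_{-i})\mid u]$. Given $u$, the action $0$ costs $r_i$, while $\sigma_i$ costs at least $pr_i+(1-p)\beta_i$. So agent $i$ gains at most $(1-p)z_i(r_i-\beta_i)$, and he pays $(1-p)(1-z_i)\beta_i$. By (\ref{eq: cancel}), the terms with $\beta_i$ make a non-positive contribution to $\E[\Lambda]$. Therefore
\begin{equation}
\label{eq: after cancel}
\E[\Lambda]\le(1-p)\,\E\sum_i\lambda_iz_ir_i-\eps\sum_i\lambda_i .
\end{equation}

Given $u$, we have $\tilde a_i=0$ w.p.\ at least $\max(p,z_i)$, independently of $\tilde a_{-i}$. The capacity constraint thus gives $\sum_i\max(p,z_i)r_i\le k$. Since $\lambda_iz_i\le s\max(p,z_i)$, the first sum in (\ref{eq: after cancel}) is at most $ks$. It is also at most $\sum_i\lambda_i$. Using the second bound for $u\le\eps$ and the first for $u>\eps$, we get
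\begin{equation*}
\E[\Lambda]\le(1-p)\,k\int_\eps^1u^{p-1}\,{\rm d}u=k\,\Phi(\eps,p).
\end{equation*}
Lemma~\ref{lem: duality} completes the proof.
\qed
\end{proof}

For $pL\gg1$ we have $\Phi\approx(1-p)/p$, and for $pL\ll1$ we have $\Phi\approx L$. Reducing ignorance, for instance by advertising as suggested in~\cite{SDL}, raises the optimal guarantee until $p$ is of order $1/L$. Beyond that point it gains only a constant factor.

\subsection{Donations and Swap Regret}

By Theorem~\ref{thm: list}, a choice between several positive payments is of no use against external regret when $p=0$. Against swap regret it changes the order of the revenue.

\begin{theorem}[Value of donations]
\label{thm: swap}
As $\eps\to0$, uniformly in $k$,
\begin{equation*}
\Rswap_k(\eps,0)=\left(\tfrac12+o(1)\right)kL^2 .
\end{equation*}
The bound $\Rswap_k(\eps,p)\le k\big(\frac12L^2+O(L\ln L)\big)$ holds for every $p$.
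\end{theorem}

When every agent has two actions, each $\eps/2$-CCE is an $\eps$-CE. By Theorem~\ref{thm: avalanche}, the swap guarantee of a list is thus at most $k\ln(2/\eps)$. So lists cannot attain the revenue in Theorem~\ref{thm: swap}.

\subsubsection{Harmonic Sorting}

Let the agents of a group choose levels of donation $a_i\in\{0,\dots,J\}$. Sort those below level $J$ in ascending order, breaking ties uniformly at random. Give the agent of rank $r$ the {\em mass} $1/r$, and give the agents at level $J$ mass zero. Let $\omega_i(a)$ be the expected mass of agent $i$. The next lemma shows that if many agents are below level $J$, their total incentive to climb one level is large, no matter how they are placed.

\begin{lemma}
\label{lem: harmonic}
Let $\delta\in(0,1)$. Suppose that $m$ agents are below level $J$, and that $J\ge4H_m/\delta$. Then
\begin{equation*}
\sum_{i:\,a_i<J}\big(\omega_i(a)-\omega_i(a_i+1,a_{-i})\big)\ge(1-\delta)\left(\frac{H_m^2}{J+1}-1\right).
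\end{equation*}
\end{lemma}
\begin{proof}
For $0\le j<J$, let $h_j$ be the total mass at level $j$, so that $\sum_jh_j=H_m$. Put $h_{-1}=h_J=0$, $h_j'=\min(h_j,\delta)$ and $\theta_j=h_j'/h_j$, with $\theta_j=1$ if $h_j=0$.

Consider an agent of rank $r$ at level $j$, and let $M$ be the last rank at this level. If $j+1<J$, his rank after climbing is $r'=M+t$. Here $t$ is uniform on $\{0,\dots,n\}$, and $n$ is the number of agents at level $j+1$. Let
\begin{equation*}
d_1=\sum_{l=r+1}^{M}\frac1l\le h_j,
\qquad
d_2=\sum_{l=M+1}^{M+t}\frac1l\le h_{j+1}.
\end{equation*}
Since $1/l$ decreases, $\E[d_2]\ge h_{j+1}/2$. Since $d_1+d_2\le\ln(r'/r)$, his mass drops by at least $(1-e^{-d_1-d_2})/r$. If $j+1=J$, both statements hold with $d_2=0$, because his new mass is zero.

The number $d=\theta_jd_1+\theta_{j+1}d_2$ is at most $d_1+d_2$ and at most $2\delta$. Hence $1-e^{-d_1-d_2}\ge d-d^2/2\ge(1-\delta)d$. Over the ranks $r$ at level $j$, we have
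\begin{equation*}
\sum_r\frac{d_1}{r}=\frac12\Big(h_j^2-\sum_r\frac1{r^2}\Big),
\qquad
\sum_r\frac{\E[d_2]}{r}\ge\frac12h_jh_{j+1}.
\end{equation*}
As $\sum_{r\ge1}r^{-2}<2$, the total expected drop is at least $(1-\delta)(\Sigma-1)$, where $\Sigma=\frac12\sum_jh_j(h_j'+h_{j+1}')$.

Let $X=\sum_j(h_j-h_j')$. Using $(h_j-h'_j)h'_j=\delta(h_j-h'_j)$ and then the Cauchy--Schwarz inequality,
\begin{equation*}
\Sigma\ge\frac{\delta X}{2}+\sum_{j=-1}^{J-1}\left(\frac{h_j'+h_{j+1}'}{2}\right)^2
\ge\frac{\delta X}{2}+\frac{(H_m-X)^2}{J+1}
\ge\frac{H_m^2}{J+1}.
\end{equation*}
The last step uses $2H_m/(J+1)\le\delta/2$.
\qed
\end{proof}

In words, a group of $n$ agents who share one prosecution in proportion to their masses behaves like a single agent facing a penalty of about $\ln n$. We now put such groups on a list. The probability of failure grows geometrically along the list, so later groups can afford a larger total regret, and can be larger.

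\begin{proof}[of the lower bound in Theorem~\ref{thm: swap}]
Let $k=1$, fix $\delta\in(0,\frac1{10})$, and let $L$ be large in terms of $\delta$ and $F$. Put $J=\lceil4L/\delta\rceil$ and $\eta=\delta/L^2$. For each integer $g$ with $L\le g\le(1-\delta)L/\delta$, form a group of $n_g=\lceil e^{\delta g}\rceil$ agents, and let
\begin{equation*}
P_g=(1-3\delta)\delta g,
\qquad
\rho_g=(1-e^{-\delta})P_g .
\end{equation*}
Summing over $g$ gives $\sum_g\rho_g\le L^2$ and
\begin{equation}
\label{eq: sum rho}
\sum_g\rho_g=(1+o(1))\,\frac{1-e^{-\delta}}{\delta}(1-3\delta)(1-2\delta)\,\frac{L^2}{2}.
\end{equation}

An agent of group $g$ chooses a level $a_i\in\{0,\dots,J\}$ and pays $a_i\rho_g/(Jn_g)$, which is at most $F$ for large $L$. The group {\em lags} if at least $\eta n_g$ of its members are below level $J$. The authority visits the groups in increasing order of $g$.
\begin{enumerate}
\item In a group that does not lag, each agent is prosecuted with probability equal to his outstanding amount $(J-a_i)\rho_g/(Jn_g)$.
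\item In the first group that lags, agent $i$ is prosecuted w.p.\ $(1-\delta)\omega_i(a)/H_{n_g}$. All later groups are left alone.
\end{enumerate}
These probabilities sum to at most $\eta\sum_g\rho_g+1-\delta\le1$.

Consider the deviation that climbs one level and stays put at level $J$. Let $\Gamma_g(a)$ be $J$ times the sum of its gains over group $g$. There are three cases.
\begin{enumerate}
\item No group up to and including $g$ lags. This remains true after the deviation, so the cost of the agent is $\rho_g/n_g$ both before and after. Thus $\Gamma_g=0$.
\item An earlier group lags. Only the payments change, so $\Gamma_g\ge-\rho_g$.
\item Group $g$ is the first to lag. A deviating agent either reaches level $J$ and is safe, or does not change which groups lag. The number $m$ of agents below level $J$ lies in $[\eta n_g,n_g]$. As $\delta g\ge\delta L$, both $H_m$ and $H_{n_g}$ equal $(1+o(1))\delta g$ uniformly in $g$, and $H_m\le L$. Also $H_m^2/(J+1)\to\infty$. Lemma~\ref{lem: harmonic} gives
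\begin{equation*}
\Gamma_g\ge(1-\delta)^2\frac{J}{H_{n_g}}\left(\frac{H_m^2}{J+1}-1\right)-\rho_g\ge P_g-\rho_g .
\end{equation*}
\end{enumerate}

Fix an $\eps$-CE. Let $z_g$ be the probability that some group up to and including $g$ lags, which is zero before the first group. By (\ref{eq: regret}) and the three cases,
\begin{equation*}
Jn_g\eps\ge\E[\Gamma_g]\ge P_g(z_g-z_{g-1})-\rho_gz_g=P_g(e^{-\delta}z_g-z_{g-1}).
\end{equation*}
Since $P_g\ge1$ and $n_g\le3e^{\delta(g-1)}$, we get $e^{-\delta g}z_g\le e^{-\delta(g-1)}z_{g-1}+3J\eps$. There are at most $L/\delta$ groups, and $e^{\delta g}\le e^{(1-\delta)L}$. So the probability that any group lags is at most $3JLe^{-\delta L}/\delta=o(1)$.

The expected revenue is therefore at least $(1-o(1))(1-\eta)\sum_g\rho_g$. The claim follows from (\ref{eq: sum rho}), as $\delta$ can be arbitrarily small.
\qed
\end{proof}

\subsubsection{No Mechanism Does Better}

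We let each agent start at $0$ and apply his own random deviation repeatedly. The number of steps will be a mixture of geometric variables, which cancels the payments in $\Lambda$. These numbers will also be strongly correlated, which limits what the authority can achieve by choosing whom to prosecute.

\begin{proof}[of the upper bound in Theorem~\ref{thm: swap}]
Replacing $b_i$ by $(1-p)b_i$ and $q_i(a)$ by $\E[q_i(\tilde a)]$ gives a mechanism without ignorance that has the same costs and revenue. So we may let $p=0$. Assume $L\ge16$, and fix $(\lambda,\sigma)$. Agents with $\lambda_i=0$ play $0$ and contribute nothing to $\Lambda$. For the others, let
\begin{equation*}
m_i=\ln^+\frac1{\eps\lambda_i}+3\ln L .
\end{equation*}
Draw the following objects independently:
\begin{enumerate}
\item a common exponential variable $s$ with mean $1$,
\item for each $i$, a variable $\xi_i\in[0,1]$ with density $m_ie^{m_ix}/(e^{m_i}-1)$,
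\item for each $i$, a Markov chain with $X_i(0)=0$ and $X_i(j+1)=\varphi(X_i(j))$, where $\varphi\sim\sigma_i$ is drawn anew in each step.
\end{enumerate}
Let $N_i=\lfloor\lambda_is\xi_i\rfloor$ and $a_i=X_i(N_i)$. The deviation moves agent $i$ to $X_i(N_i+1)$.

\smallskip\noindent{\em Payments.}
Fix $i$ and let $\beta(j)=\E[b_i(X_i(j))]$. Given $\xi_i$, the variable $N_i$ is geometric with ratio $\rho=e^{-1/(\lambda_i\xi_i)}\le e^{-1/\lambda_i}\le\lambda_i/(1+\lambda_i)$. Since $\beta(0)=0$, we have $\E[\beta(N_i)\mid\xi_i]=\rho\,\E[\beta(N_i+1)\mid\xi_i]$. So the payments of agent $i$ contribute
\begin{equation*}
(1+\lambda_i)\E[\beta(N_i)]-\lambda_i\E[\beta(N_i+1)]\le0
\end{equation*}
to $\E[\Lambda]$.

\smallskip\noindent{\em Prosecutions.}
Condition on $s$, so that $N_i$, $X_i$ and $a_{-i}$ are independent. Let $r(j)=\E[q_i(X_i(j),a_{-i})\mid s]$ and $\bar q_i=\E[q_i(a)\mid s]$. With $\kappa=m_i/(\lambda_is)$, the variable $\lambda_is\xi_i$ has density $f(y)=\kappa e^{\kappa y}/(e^{m_i}-1)$ on $[0,\lambda_is]$. Extend $f$ by the same formula to $y<0$ and by zero to $y>\lambda_is$, and put $\nu(j)=\int_j^{j+1}f$. For $j\ge0$ we have $\nu(j)=\Prob[N_i=j\mid s]$ and $\nu(j-1)\ge e^{-\kappa}\nu(j)$. Also $\nu(-1)=(1-e^{-\kappa})/(e^{m_i}-1)$. Hence
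\begin{align*}
\E[r(N_i)-r(N_i+1)\mid s]
&=\sum_{j\ge0}\big(\nu(j)-\nu(j-1)\big)r(j)+\nu(-1)r(0)\\
&\le(1-e^{-\kappa})\left(\bar q_i+\frac1{e^{m_i}-1}\right).
\end{align*}
Since $\lambda_i(1-e^{-\kappa})\le W_i:=\min(\lambda_i,m_i/s)$, we obtain
\begin{equation}
\label{eq: swap main}
\E[\Lambda]\le\E\sum_iW_i\bar q_i+\sum_i\frac{\E[W_i]}{e^{m_i}-1}-\eps\sum_i\lambda_i .
\end{equation}

\smallskip\noindent{\em The second sum.}
We show that its $i$-th term is at most $x/2$, where $x=\eps\lambda_i$. Note that $e^{m_i}-1\ge\frac12L^3\max(1,1/x)$. If $\lambda_i\le1$, then $W_i\le1$, and the term is at most $2x/L^3$. If $\lambda_i>1$, then $1\le m_i\le2L$ and
\begin{equation*}
\E[W_i]\le m_i\,\E[\min(\lambda_i,1/s)]\le2L(2+\ln\lambda_i)\le4L^2\max(1,x),
\end{equation*}
because $\ln\lambda_i=L+\ln x$. The term is then at most $8x/L\le x/2$.

\smallskip\noindent{\em The first sum.}
It is always at most $\sum_i\lambda_i$, so the event $s\le\eps/2$ contributes at most $\frac\eps2\sum_i\lambda_i$. Further, every agent satisfies
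\begin{equation*}
W_i\le C(s):=\frac{\ln^+(s/\eps)+3\ln L}{s}.
\end{equation*}
Indeed, either $\lambda_i\le1/s\le C(s)$, or $\lambda_i>1/s$ and then $m_i\le sC(s)$. Since $\sum_i\bar q_i\le k$, inequality (\ref{eq: swap main}) becomes
\begin{equation*}
\E[\Lambda]\le k\int_{\eps/2}^\infty e^{-s}C(s)\,{\rm d}s
\le k\left(\int_\eps^1\frac{\ln(s/\eps)}{s}\,{\rm d}s+O(L\ln L)\right).
\end{equation*}
The last integral equals $L^2/2$, and Lemma~\ref{lem: duality} completes the proof.
\qed
\end{proof}

\subsection{Division Problem}

The optima in Theorems~\ref{thm: avalanche} and~\ref{thm: swap} are asymptotically linear in $k$. So, in the settings of these theorems, splitting the capacity between large groups has no first-order effect once the mechanism is chosen optimally. Splitting the time does have an effect.

\begin{theorem}[Value of time]
\label{thm: division}
For every $p$, the external guarantee of a $T$-round mechanism is at most
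\begin{equation*}
T(1+L)\sum_{t=1}^wk_t .
\end{equation*}
For $p=0$, fixed $T$ and any capacities, there is a $T$-round mechanism with external guarantee at least $(1-o(1))\,TL\sum_{t\ge T}k_t$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem: duality} applies to the normal form. Fix $(\lambda,\sigma)$ and put $z_i=1/(1+\lambda_i)$. Independently draw pure strategies $\pi_i\sim\sigma_i$ and uniform variables $u_1,\dots,u_w\in(0,1)$. Let $\tau_i$ be the first round $t$ in the window of $i$ with $u_t\le z_i$, or $\infty$ if there is none. Agent $i$ follows $\pi_i$ before round $\tau_i$ and plays $0$ from then on.

Let $Y_{i,t}$ be $1-p$ times the payment that $\pi_i$ prescribes in round $t$ after the actual history, or zero if $i$ is absent. Put $\beta_i=\E\sum_tY_{i,t}\one[\tau_i\ge t]$. The variable $u_t$ is independent of $Y_{i,t}\one[\tau_i\ge t]$. So agent $i$ pays $(1-z_i)\beta_i$ in expectation, and the payment he skips in round $\tau_i$ has expectation $z_i\beta_i$.

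Since $\pi_i$ is independent of the other agents' strategies, we may compute the gain of $\sigma_i$ by letting $i$ follow $\pi_i$ throughout. With the same randomness, the two plays agree until his action in round $\tau_i$. Let $E_i$ be the event that $i$ is actually prosecuted in a round $t\ge\tau_i$. His gain is at most $\Prob[E_i]-z_i\beta_i$. As $\lambda_iz_i=1-z_i$,
\begin{equation*}
\E[\Lambda]\le\sum_i\lambda_i\big(\Prob[E_i]-\eps\big)\le\sum_i\lambda_i\,\Prob[E_i\ {\rm and}\ u_{\tau_i}>\eps/T].
\end{equation*}
The second step is a union bound over the window of $i$.

Suppose the last event occurs, with prosecution in round $t$. Then $t-T<\tau_i\le t$, and so
\begin{equation*}
\lambda_i\le\frac1{u_{\tau_i}}\le V_t:=\min\Big(\frac T\eps,\ \max_{(t-T)^+<t'\le t}\frac1{u_{t'}}\Big).
\end{equation*}
Thus $\E[\Lambda]\le\sum_tk_t\E[V_t]$. The upper bound follows from $\E[V_t]\le\int_0^{T/\eps}\min(1,T/x)\,{\rm d}x=T(1+L)$.

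For the lower bound, give each prosecution available in a round $t\ge T$ its own population, with window $\{t-T+1,\dots,t\}$. Let $\mathbb{M}$ be the mechanism of Appendix~\ref{app: lower} for $p=0$ and regret $2\eps$. Its fines total $(1-o(1))L$, and in each of its $2\eps$-CCE all agents pay w.p.\ $1-o(1)$. The population consists of $T$ copies of $\mathbb{M}$. Copy $j$ is {\em called} to play in the $j$-th round of the window if everyone in the earlier copies has paid. Agents who are not being called have only the action $0$. The prosecution is decided by the last copy called.

Whether copy $j$ is called does not depend on its members' actions. If it is called w.p.\ at least $1/2$, its play conditioned on the call is therefore a $2\eps$-CCE of $\mathbb{M}$. By induction on $j$, all $T$ copies are called and pay in full w.p.\ $1-o(1)$.
\qed
\end{proof}

The only change of strategy used in the upper bound is to stop paying from a given age on. The bound therefore also holds for the strategies of~\cite{SDL}, which depend on position, age and total payment. For all its parameters, Queue has an $\eps$-CCE with average revenue at most $kT(1+L)$ per round.

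\section{Learning Dynamics}
\label{sec: learning}

So far we have allowed any play with small regret. We now show a logarithmic bound for specific algorithms, and then discuss which assumptions the barrier needs.

\subsection{Following the Regularized Leader}

Fix the agents, their actions and their payments, and repeat the one-round game. In period $t$ the authority chooses any prosecution rule of capacity $k$, possibly depending on the past. The agents draw their actions independently from mixed strategies $x_i^t$. Agent $i$ then learns the vector $\ell_i^t$ of costs that his actions would have had against $a_{-i}^t$. He {\em follows the regularized leader} if, for some fixed continuous function $\psi_i$ and all $t\ge0$, the strategy $x_i^{t+1}$ minimizes
\begin{equation}
\label{eq: ftrl}
\psi_i(x)+\sum_{t'\le t}\langle x,\ell_i^{t'}\rangle .
\end{equation}
This includes fictitious play against the joint empirical play of the others. It also includes multiplicative weights with any full-support prior and any fixed learning rate.

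\begin{theorem}
\label{thm: ftrl}
Let all agents follow the regularized leader, and let $B_t$ be the expected revenue in period $t$. For every $p$, every population and every policy of the authority,
$B_{t+1}\le B_1+kH_t$.
\end{theorem}
\begin{proof}
We may assume $\min\psi_i=0$. Let $Z_t$ be the expected sum over all agents of the minimum of (\ref{eq: ftrl}), so $Z_0=0$. In each period, an action costs at least its expected payment. Hence $Z_t\ge tB_{t+1}$.

Evaluating the next objective at $x_i^{t+1}$ shows that $Z_{t+1}-Z_t$ is at most the total expected cost in period $t+1$. So $Z_{t+1}\le Z_t+B_{t+1}+k$. This gives $Z_1\le B_1+k$, and $Z_{t+1}/(t+1)\le Z_t/t+k/(t+1)$ for $t\ge1$. Therefore $B_{t+1}\le Z_t/t\le B_1+kH_t$.
\qed
\end{proof}

For instance, suppose that $n$ offenders use fictitious play and start by not paying. Making all of them pay $F$ takes at least $e^{nF/k-1}$ periods.

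\subsection{Role of the Assumptions}

{\em Correlation.} Let $p=0$ and take the plain list with $n\le k(1-F)^2/(4\eps)$ agents. Consider an $\eps$-equilibrium in which the agents randomize independently. We claim that each plays $0$ w.p.\ at most $2\eps/(1-F)$. If this holds in front of agent $i$, then by Markov's inequality at least $k$ of those agents play $0$ w.p.\ at most $(1-F)/2$. Playing $0$ then costs him at least $(1-F)/2$ more than paying, and the claim follows by induction. So independent errors allow revenue of order $k/\eps$. The barrier comes from errors that occur together, as they do in the empirical play of agents who learn at the same time.

\medskip\noindent
{\em Non-refundable payments.} Let $k=1$ and $p=0$. Suppose that a payer is charged only $F/(s+1)$ when $s$ agents do not pay, and that a uniformly random non-payer is prosecuted. If $s\ge1$, each non-payer gains $(1-F)/s$ by paying. Every $\eps$-CCE thus satisfies $(1-F)\Prob[s\ge1]\le n\eps$, and revenue of order $1/\eps$ is guaranteed for a suitable $n$. This is the known device of making cooperation dominant by conditional transfers~\cite{Segal,MT}. Our upper bounds show how much is lost by an authority that cannot use it.

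\section{Conclusion}
\label{sec: conclusion}

We have studied what limited capacity and non-refundable payments can guarantee against offenders with small regret. For one round and no ignorance, ordering is exactly optimal against external regret, and one prosecution is worth asymptotically $\ln(1/\eps)$ penalties. Against swap regret, sorting by donations raises this to $\frac12\ln^2(1/\eps)$, and no mechanism does asymptotically better. For external regret we have also quantified the avalanche effect and the value of additional rounds.

\medskip

{\it Future work:}
Our matching constructions for swap regret and for several rounds assume $p=0$, and we leave the corresponding optima for $p>0$ open. Our bounds also do not say that every learner is slow. Algorithms that discount old experience can eliminate dominated actions quickly~\cite{WXY}, and it would be interesting to find the best mechanism against them.

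\appendix

\section{Proof of the Lower Bound in Theorem~\ref{thm: avalanche}}
\label{app: lower}

Let $k=1$ and $p\le\frac12$. We construct a mechanism whose fines total at least $(1-o(1))\Phi(\eps,p)/(1-p)$, and such that in every $\eps$-CCE all agents choose to pay w.p.\ $1-o(1)$. This suffices, because ignorance is independent of the choices.

Fix $\delta\in(0,\frac1{10})$, and let $L$ be large in terms of $\delta$ and $F$ only. Put
\begin{equation*}
\bar p=p+\frac\delta L,\qquad
N=\lceil L^4\rceil,\qquad
M=\bar pN,\qquad
U=\lceil M/\delta\rceil,
\end{equation*}
\begin{equation*}
S=\left\lfloor\delta^{-2}\min\big\{(1-4\delta)\bar pL,\ \ln(1/\delta)\big\}\right\rfloor .
\end{equation*}
There are groups $g=1,\dots,S$, each with $N$ ordered agents. An agent of group $g$ either plays $0$ or pays
\begin{equation*}
b_g=\frac{\delta^2K_g}{(1+\delta)M},
\qquad{\rm where}\quad
K_g=(1-\delta^2)^{g-1}.
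\end{equation*}
Since $M\ge\delta L^3$, for large $L$ we have $b_g\le F$ and $U\le(1+\delta)M/\delta$. In particular,
\begin{equation}
\label{eq: threat}
K_g/U\ge b_g/\delta .
\end{equation}

The authority visits the groups in order.
\begin{enumerate}
\item If group $g$ has at most $M$ non-payers, each of them is prosecuted w.p.\ $(1+\delta)b_g$, and the authority moves on.
\item Otherwise its first $U$ non-payers, or all of them if there are fewer, are each prosecuted w.p.\ $K_g/U$, and the authority stops.
\end{enumerate}
The first case uses capacity at most $\delta^2K_g=K_g-K_{g+1}$, and the second at most $K_g$. The total is at most $K_1=1$.

Fix a group and drop the index $g$ from $b_g$ and $K_g$. Let $D\subseteq\{1,\dots,N\}$ be the set of its agents who {\em choose} $0$, and define
\begin{equation*}
\gamma=\frac{b}{(1-3\delta)K},\qquad
\Delta=\gamma N,\qquad
\Gamma=\sum_{i\in D}e^{-\gamma i}\big(q_i(\tilde a)-b\big).
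\end{equation*}
The number $\Delta$ is the same for all groups, and $\Delta\le\delta^2/((1-3\delta)\bar p)$.

\begin{lemma}
\label{lem: group}
Suppose that the authority reaches the group, that at most $M$ of its agents are ignorant, and that $D\ne\emptyset$. Then $\Gamma\ge\delta be^{-\Delta}$.
\end{lemma}
\begin{proof}
If there are at most $U$ non-payers, each has $q_i\ge(1+\delta)b$, by the first rule or by (\ref{eq: threat}). The claim follows.

Otherwise, let $j$ be the position of the $U$-th non-payer. At least $U-M\ge(1-\delta)U$ of the first $U$ non-payers belong to $D$. By (\ref{eq: threat}), each of them has $q_i-b\ge(1-\delta)K/U$. The agents behind $j$ contribute at least $-b\sum_{i>j}e^{-\gamma i}\ge-be^{-\gamma j}/\gamma$. Hence
\begin{equation*}
\Gamma\ge e^{-\gamma j}\big((1-\delta)^2K-(1-3\delta)K\big)\ge\delta Ke^{-\Delta}\ge\delta be^{-\Delta},
\end{equation*}
as required.
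\qed
\end{proof}

\begin{lemma}
\label{lem: all pay}
In every $\eps$-CCE, some agent chooses $0$ w.p.\ at most $L^{9S}e^{-\delta L}$.
\end{lemma}
\begin{proof}
Say that a group {\em overflows} if more than $M$ of its agents are ignorant. By Hoeffding's inequality, this has probability at most $\exp(-2N\delta^2/L^2)\le\eps$. Let $E_g$ be the event that one of the first $g$ groups overflows or contains an agent who chooses $0$. Put $z_g=\Prob[E_g]$ and $z_0=0$.

Consider group $g$. Payers are never prosecuted, so the deviation ``pay'' gains $(1-p)\E[\one[i\in D](q_i(\tilde a)-b)]$. As $p\le\frac12$, condition (\ref{eq: regret}) gives $\E[\Gamma]\le2\eps N$.

Let $y$ be the probability that $E_{g-1}$ does not occur, group $g$ does not overflow, and $D\neq\emptyset$. On this event Lemma~\ref{lem: group} applies. Moreover, $\Gamma=0$ if $D=\emptyset$, and always $\Gamma\ge-bN$. Therefore
\begin{equation*}
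\delta be^{-\Delta}y\le2\eps N+bN(z_{g-1}+\eps)\le3N(z_{g-1}+\eps).
\end{equation*}
We also have $z_g\le z_{g-1}+\eps+y$. Since $S$ is bounded in terms of $\delta$ and $M\le N$, we have $N/b=O(L^8)$ with a constant depending only on $\delta$. So, for large $L$,
\begin{equation*}
z_g+\eps\le L^9e^{\Delta}(z_{g-1}+\eps).
\end{equation*}
Thus $z_S\le\eps L^{9S}e^{S\Delta}$. Finally, $S\Delta\le(1-4\delta)L/(1-3\delta)\le(1-\delta)L$.
\qed
\end{proof}

As $S\le\delta^{-2}\ln(1/\delta)$, the bound in Lemma~\ref{lem: all pay} tends to zero uniformly in $p$. It remains to add up the fines:
\begin{equation*}
\sum_{g=1}^SNb_g=\frac{1-(1-\delta^2)^S}{(1+\delta)\bar p}\ge\frac{1-e^{-\delta^2S}}{(1+\delta)\bar p}.
\end{equation*}
Let $x=\bar pL$, so $x\ge\delta$. Then $\delta^2S\ge\min\{(1-5\delta)x,\ \ln(1/\delta)-\delta^2\}$. By concavity, $1-e^{-(1-5\delta)x}\ge(1-5\delta)(1-e^{-x})$. Also $1-\delta e^{\delta^2}\ge1-5\delta$. In either case $1-e^{-\delta^2S}\ge(1-5\delta)(1-e^{-x})$, and so
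\begin{equation*}
\sum_{g=1}^SNb_g\ge\frac{1-5\delta}{1+\delta}\int_0^Le^{-\bar pt}\,{\rm d}t
\ge\frac{(1-5\delta)e^{-\delta}}{1+\delta}\cdot\frac{\Phi(\eps,p)}{1-p}.
\end{equation*}
Letting $\delta\to0$ sufficiently slowly as $\eps\to0$ completes the proof.
\qed

\begin{thebibliography}{99}

\bibitem{SDL}
D.~Sychrovsk\'y, S.~Desai, and M.~Loebl.
Rule enforcing through ordering.
arXiv:2303.17971, 2023.

\bibitem{LS}
H.~Lando and S.~Shavell.
The advantage of focusing law enforcement effort.
{\em International Review of Law and Economics}, 24, 2004.

\bibitem{KK}
M.~Kleiman and B.~Kilmer.
The dynamics of deterrence.
{\em Proceedings of the National Academy of Sciences}, 106, 2009.

\bibitem{EPT}
J.~Eeckhout, N.~Persico, and P.~E. Todd.
A theory of optimal random crackdowns.
{\em American Economic Review}, 100, 2010.

\bibitem{Segal}
I.~Segal.
Coordination and discrimination in contracting with externalities: Divide and conquer?
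{\em Journal of Economic Theory}, 113, 2003.

\bibitem{Winter}
E.~Winter.
Incentives and discrimination.
{\em American Economic Review}, 94, 2004.

\bibitem{CDK}
S.~Chassang, L.~Del~Carpio, and S.~Kapon.
Using divide and conquer to improve tax collection: Theory and laboratory evidence.
Griswold Center for Economic Policy Studies, Working Paper 299, 2022.

\bibitem{KDC}
S.~Kapon, L.~Del~Carpio, and S.~Chassang.
Using divide-and-conquer to improve tax collection.
Griswold Center for Economic Policy Studies, Working Paper 335, 2024.

\bibitem{WXY}
J.~Wu, H.~Xu, and F.~Yao.
Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms.
In {\em Conference on Learning Theory}, 2022. arXiv:2111.05486.

\bibitem{Rubinstein}
A.~Rubinstein.
The electronic mail game: Strategic behavior under ``almost common knowledge''.
{\em American Economic Review}, 79, 1989.

\bibitem{KM}
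A.~Kajii and S.~Morris.
The robustness of equilibria to incomplete information.
{\em Econometrica}, 65, 1997.

\bibitem{SW}
F.~Sandomirskiy and B.~Wincelberg.
Delegation in strategic environments and equilibrium uniqueness.
arXiv:2602.21470, 2026.

\bibitem{FLN}
M.~Feldman, B.~Lucier, and N.~Nisan.
Correlated and coarse equilibria of single-item auctions.
In {\em Web and Internet Economics}, 2016.

\bibitem{IS}
A.~B. Ipsen and S.~Skoulakis.
Revenue guarantees of no-swap-regret dynamics in first price auctions.
arXiv:2606.06085, 2026.

\bibitem{MT}
D.~Monderer and M.~Tennenholtz.
$k$-Implementation.
{\em Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{Steering}
B.~H. Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~McAleer, A.~Haupt, A.~Celli, N.~Gatti, V.~Conitzer, and T.~Sandholm.
Steering no-regret learners to a desired equilibrium.
arXiv:2306.05221, 2023.

\bibitem{HS}
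S.~Hart and D.~Schmeidler.
Existence of correlated equilibria.
{\em Mathematics of Operations Research}, 14, 1989.

\bibitem{NM}
R.~F. Nau and K.~F. McCardle.
Coherent behavior in noncooperative games.
{\em Journal of Economic Theory}, 50, 1990.

\bibitem{Myerson}
R.~B. Myerson.
Dual reduction and elementary games.
{\em Games and Economic Behavior}, 21, 1997.

\bibitem{BD}
B.~Brooks and S.~Du.
Dual reductions and the first-order approach for informationally robust mechanism design.
Working paper, 2024.

\bibitem{BM}
A.~Blum and Y.~Mansour.
From external to internal regret.
{\em Journal of Machine Learning Research}, 8, 2007.

\end{thebibliography}

\end{document}
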